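# A Polynomial Perturbation Bound on the Subspace Estimator from Validated Canonical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error in estimating a subspace of $\mathbb R^d$ from noisy canonical projections is governed by a singular value that can be as small as $e^{-c\sqrt d}$ on identifiable samplings. This paper proves an inverse polynomial lower bound, with high probability, for a uniformly random subspace of fixed dimension. It holds for every sampling in which some coordinates align the projections and the others connect them, with each coordinate used a bounded number of times. The same proof gives polynomial local stability for completing Gaussian low-rank matrices from any finitely completable mask of bounded degree, once $d-r$ sliding-window columns are appended.

## I. Introduction

This paper bounds the error of the subspace estimator from canonical projections in terms of the sampling alone. Let $\mathbb U\subset\mathbb R^d$ be spanned by a $d\times r$ matrix $U$ with rows $u_1,\dots,u_d$. For $\omega_1,\dots,\omega_N\subset[d]$, let $U_i$ be a basis of the projection of $\mathbb U$ onto the coordinates in $\omega_i$. We observe
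$$V_i=U_i+Z_i,\qquad i=1,\dots,N.$$
Take an orthonormal basis of each $(\operatorname{span}V_i)^\perp$, pad its vectors with zeros, and collect them as the columns of $B$. The estimator $\hat{\mathbb U}$ is spanned by $r$ eigenvectors of $BB^{\mathsf T}$ with smallest eigenvalues. Its error is $d_{\mathbb G}(\mathbb U,\hat{\mathbb U})=\|P_{\mathbb U}-P_{\hat{\mathbb U}}\|_F/\sqrt2$.

Call a sampling *minimal* if it has $d-r$ projections of size $r+1$, any $\ell$ of which cover at least $\ell+r$ coordinates. Minimal samplings identify almost every subspace [2]. For them, Srivastava and Pimentel-Alarcón [1] bounded the error in terms of the smallest singular value of $B$. They asked for bounds that avoid this quantity and behave well as $d-r$ grows. Writing $A$ for the noiseless version of $B$, the task is to bound from below
$$\sigma:=\min\{\|A^{\mathsf T}x\|:\ x\perp\mathbb U,\ \|x\|=1\}.$$

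For each coordinate $j$, choose a set $I_j$ of at most $D$ projections containing $j$. The coordinate may also lie in other projections. We assume:

> **C1.** The sets $\omega_i$ cover $[d]$, and $|\omega_i|\ge r+1$.
>
> **C2 (alignment).** There is a set $H\subset[d]$ such that, for almost every $U$, the equations $u_j^{\mathsf T}a_i=u_j^{\mathsf T}a_{i'}$ $(j\in H;\ i,i'\in I_j)$ force $a_1=\dots=a_N$ in $\mathbb R^r$.
>
> **C3 (validation).** The sets $I_j$ with $j\notin H$ form a connected hypergraph on $[N]$.
>
> **C4.** $U$ has independent standard Gaussian entries.
>
> **C5.** $\|Z_i\|_2\le\epsilon$, and the smallest singular value of each $V_i$ is at least $\delta>0$.

Condition **C2** is noiseless identifiability from the coordinates in $H$. By [2, Theorem 1], it holds if the sets $\{j\in H:i\in I_j\}$ form a minimal sampling of $H$. It also holds if $H$ contains $r$ disjoint sets that each connect $[N]$: setting $u_j=e_k$ on the $k$th set gives the equations maximal rank. Condition **C3** asks the remaining coordinates only to connect the projections.

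**Example 1.** Take any minimal sampling in which each coordinate occurs at most $D$ times, where $D\ge2$. For each $i<N$, add one new coordinate shared by $\omega_i$ and $\omega_{i+1}$. Then **C1**–**C3** hold, with $\sum_i|\omega_i|=d+(r+1)(N-1)$. Identifiability alone requires $\sum_i|\omega_i|\ge d+r(N-1)$.

**In this paper** we show that this much redundancy makes the noise amplification polynomial.

> **Theorem 1.** There is $C=C(r,D)$ such that, under **C1**–**C4** and for $0<\eta<1$, with probability at least $1-\eta$ we have $\sigma\ge(\eta/d)^C$ and, for all noise satisfying **C5**,
> $$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})\le\Big(\frac d\eta\Big)^{C}\frac{\epsilon}{\delta}.$$

In words, $O(\log d)$ bits of precision suffice on every such sampling. No expansion is needed, and the alignment equations alone may be very badly conditioned. The hypotheses follow from simple counts.

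**Corollary 1.** Assume **C1** and **C4**. The conclusions of Theorem 1 hold, with $C=C(r)$, in each of these cases.

(a) For every partition of the projections into $m$ groups, at least $(r+1)(m-1)$ coordinates occur in two or more groups.

(b) Each coordinate lies in at most $D$ projections, where $D\ge2$. Moreover, for $R=(r+1)(D-1)$, every $|\omega_i|\ge R$, and almost every $R$-dimensional subspace equals the kernel of its matrix $A^{\mathsf T}$.

Case (a) places no bound on the overlaps. For $D=2$, case (b) says that identifiability in dimension $r+1$ gives polynomial stability in dimension $r$. Section IV shows that the extra dimension cannot be dropped.

The method also applies to matrix completion. Call $\Omega_0\subset[d]\times[n]$ *finitely completable* if, for almost all rank-$r$ factors $U,V$, no nonzero tangent matrix $PV^{\mathsf T}+UQ^{\mathsf T}$ vanishes on $\Omega_0$.

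> **Theorem 2.** Let $d>r$ and $n\ge r$. Let $\Omega_0$ be finitely completable, with at most $D$ entries in each row and column and at least $r$ in each column. Form $\Omega$ by appending $d-r$ columns, the $e$th observed in rows $e,\dots,e+r$. Let $X=UV^{\mathsf T}$ be a $d\times(n+d-r)$ matrix whose rank-$r$ factors have independent standard Gaussian entries. There is $C=C(r,D)$ such that, with probability at least $1-\eta$, every $X'$ of rank at most $r$ with $\|X'-X\|_F\le(\eta/d)^C$ satisfies
> $$\|X'-X\|_F\le(d/\eta)^C\,\|(X'-X)_\Omega\|_F.$$

## II. Motivation

The identifiability theorem of [2], whose counting condition also appears in scene analysis [4], underlies many deterministic sampling results for incomplete data. The aim of [1] was to carry those results over to noisy data. That requires knowing how large $\sigma$ is.

The matrix $AA^{\mathsf T}$ also appears in affine rigidity [5], and as the alignment matrix in manifold learning. Its spectral gap is bounded in [6], and a perturbation bound for overlapping blocks is given in [7]. Like the bound in [1], these estimates depend on the particular data. For matrix completion from deterministic masks, there are guarantees under spectral or related graph conditions [8], [9], and for special families of masks [10]. We know of no published polynomial bound covering the samplings in Theorems 1 and 2.

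In [3], $d-r$ additional columns are used to pass from finite to unique completability. Theorem 2 shows that such columns, arranged as sliding windows, also make the completion locally well conditioned.

The difficulty is that an approximate null vector can vary on about $\log d$ scales, with the errors at one scale absorbed at the next. Theorem 3(b) exhibits such a vector. A union bound over the ways it can cluster the projections costs a power of $d$ at each scale. We instead select the scales at random, by a rule that depends only weakly on each row of $U$, and lose only a constant at each scale.

Several ingredients are borrowed. The selection rule is an exponential mechanism [11], used against selection bias as in [12]. Random weights coupled through a determinant appear in [13], and the use of small fractional moments follows [14].

## III. Proof

Both theorems follow from one statement about random linear systems, Proposition 1. To prove it we give the validating equations random weights. The data remain nondegenerate given the weights (Lemma 2). The weights dominate the local errors (Lemma 3), while equations of low weight have little leverage (Lemma 4). An integration by parts then shows that low weights are rare.

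### A. Checked systems

Fix an integer $k\ge2$, a tree on $[N]$, and unknowns $a=(a_1,\dots,a_N)$ with $a_i\in\mathbb R^\kappa$, where $\kappa\le k$. Call $a$ *constant* if all the $a_i$ are equal. Let $\xi$ be a finite family of independent standard Gaussians. A polynomial in $\xi$ is *simple* if it has degree at most $k$ and integer coefficients whose absolute values sum to at most $k$.

A *checked system* is a matrix $M$ with rows of two kinds.

- **Base rows** are forms $\sum_i c_{\alpha i}^{\mathsf T}a_i$ with simple coefficients, at most $k$ nonzero vectors $c_{\alpha i}$, and $\sum_i c_{\alpha i}=0$. Almost surely, their common kernel consists of the constants.
- **Check rows** are indexed by a partition of the tree edges into groups $e$ of at most $k$ edges. Let $\nabla_ea$ be the $\kappa\times|e|$ matrix of differences $a_i-a_{i'}$ along the edges in $e$. The check row is
$$m_e^{\mathsf T}a=g_e^{\mathsf T}Y_e(\nabla_ea)\gamma_e.$$
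Here $Y_e$ is a $\kappa\times\kappa$ matrix of simple polynomials with $\det Y_e\not\equiv0$. All the $g_e,\gamma_e$ are standard Gaussian vectors, independent of each other and of $\xi$.

We also require that each variable in $\xi$ occur in at most $k$ rows. Put
$$\rho_e=\sup_{a\text{ nonconstant}}\frac{\|\nabla_ea\|_F}{\|Ma\|}.$$

**Proposition 1.** There are $q>0$ and $C$, depending only on $k$, such that $\sum_e\mathbb E\rho_e^{2q}\le CN$.

Thus the average local amplification has a fractional moment bounded independently of the size of the system. Until this is proved, $C$ denotes constants depending only on $k$. Set
$$k'=2k^2,\qquad \beta=\frac1{8k'},\qquad p=\frac\beta{12},$$
and let $0<q\le p/2$ be chosen later. No constant $C$ depends on this choice.

### B. Polynomials and random weights

We use the Carbery–Wright inequality [15]. It states that a nonzero polynomial $f\ge0$ of degree at most $k'$ in standard Gaussians satisfies $\mathbb P(f\le t\,\mathbb Ef)\le Ct^{1/k'}$.

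**Lemma 1.** Let $f\ge0$ be a nonzero polynomial in $n$ independent standard Gaussian vectors, of degree at most $k'$ in each. Let $f^\circ=\exp\mathbb E\log f$.

(a) If $n=1$, then $\mathbb E(\mathbb Ef/f)^{4\beta}\le C$.

(b) $\mathbb E(f/f^\circ)^{\pm4\beta}\le C^n$.

(c) If the vectors are scalars and $f$ has integer coefficients, then $\log f^\circ\ge-k'n$.

*Proof.* Since $4\beta=1/(2k')$, integrating the Carbery–Wright bound gives (a). With Jensen's inequality, (a) gives $\mathbb Ef/C\le f^\circ\le\mathbb Ef$ when $n=1$. This proves (b) for $n=1$.

In general, reveal the vectors in order. The $i$th martingale difference of $\log f$ is the conditional expectation of $\log f-\mathbb E_i\log f$ given the first $i$ vectors, where $\mathbb E_i$ averages over the $i$th. By Jensen's inequality and the case $n=1$, its exponential moments of order $\pm4\beta$, given the past, are at most $C$. Multiplying these bounds proves (b).

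For a standard Gaussian $g$ and any $z\in\mathbb C$, we have $\mathbb E\log|g-z|\ge-2/\sqrt{2\pi}\ge-1$. Factoring $f$ in its last variable gives $\mathbb E\log f\ge\mathbb E\log|f_1|-k'$, where the leading coefficient $f_1$ is a nonzero integer polynomial in the other variables. Iterating ends at a nonzero integer, which proves (c). ∎

Let $M_0$ consist of the base rows. Fix $\lambda>0$. For $s=(s_e)$ with every $s_e\ge0$, define
$$K_s=\lambda I+M_0^{\mathsf T}M_0+\sum_e\mathrm e^{-s_e}m_em_e^{\mathsf T}.$$
Given the Gaussian data, draw $s$ with density proportional to
$$\exp\Big(-\frac\beta2\sum_es_e\Big)(\det K_s)^{-\beta}.\tag{1}$$
From now on, $\mathbb E$ averages over both the data and $s$. Since $\lambda^{\kappa N}\le\det K_s\le\det K_0$, the density is well defined, and
$$W:=\sum_e\mathbb E\,\mathrm e^{qs_e}<\infty.$$

A *block* is a single variable of $\xi$ or a pair $(g_e,\gamma_e)$. By the Cauchy–Binet formula, $\det K_s$ is a positive combination of squared minors of $M$, including the empty minor. It therefore has degree at most $k'$ in each block.

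**Lemma 2 (Weak dependence).** Let $J$ be a set of blocks. Given $s$ and the blocks outside $J$, the blocks in $J$ have a density $R$ with respect to their Gaussian law, and $\mathbb E_JR^2\le C^{|J|}$. Here $\mathbb E_J$ is the Gaussian average over $J$. Consequently, for $\Psi\ge0$,
$$\mathbb E[\Psi\mid s,\text{ blocks outside }J]\le C^{|J|}(\mathbb E_J\Psi^2)^{1/2}.\tag{2}$$

*Proof.* Fix the blocks outside $J$. Put $f_s=\det K_s$ and $F_s=(f_s/f_s^\circ)^{-\beta}$, with $f_s^\circ$ computed over $J$. Lemma 1(b) gives $\mathbb E_JF_s^{\pm4}\le C^{|J|}$ for every $s$.

Let $\mu$ be the probability measure obtained from (1) by replacing $f_s$ with $f_s^\circ$. It does not depend on the blocks in $J$. Put $\bar F=\int F_s\,d\mu(s)$. Convexity gives $\mathbb E_J\bar F^{\pm4}\le C^{|J|}$. By Bayes' rule,
$$R=\frac{F_s/\bar F}{\mathbb E_J(F_s/\bar F)}.$$
By the Cauchy–Schwarz inequality, $\mathbb E_J(F_s/\bar F)^2\le C^{|J|}$ and $1/\mathbb E_J(F_s/\bar F)\le\mathbb E_J(\bar F/F_s)\le C^{|J|}$. This bounds $\mathbb E_JR^2$, and Cauchy–Schwarz then gives (2). ∎

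There are finitely many sets $J$, so (2) also applies when $J$ is chosen as a function of $s$.

### C. Local errors and leverage

For fixed data and $s$, write $\langle\cdot\rangle$ for the average over $a\sim\mathcal N(0,K_s^{-1})$. Define the local error and the leverage of $e$ by
$$\nu_e=\big\langle\|\nabla_ea\|_F^2\big\rangle,\qquad \tau_e=\mathrm e^{-s_e}m_e^{\mathsf T}K_s^{-1}m_e\in[0,1].$$

**Lemma 3.** $\mathbb E\big[\mathrm e^{qs_e}(\mathrm e^{-s_e}\nu_e)^p\big]\le C\,\mathbb E\,\mathrm e^{qs_e}$.

*Proof.* Let $G=(K_s-\mathrm e^{-s_e}m_em_e^{\mathsf T})^{-1}$. This matrix does not involve $s_e$, $g_e$ or $\gamma_e$. Put $z=m_e^{\mathsf T}Gm_e$, and let $\bar z$ be its Gaussian average over $(g_e,\gamma_e)$. Then $\bar z$ is the mean of $\|Y_e\nabla_ea\|_F^2$ for $a\sim\mathcal N(0,G)$. Since $G\succeq K_s^{-1}$,
$$\mathrm e^{-s_e}\nu_e\le\|Y_e^{-1}\|^2\cdot\frac{\bar z}{z}\cdot\mathrm e^{-s_e}z.$$
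Tilt the joint law by $\mathrm e^{qs_e}$. By Hölder's inequality, it suffices to bound the moment of order $3p=\beta/4$ of each factor under the tilted law.

The tilt does not change conditional laws given $s$. For the first factor, apply (2) to the boundedly many variables in $Y_e$. The Gaussian moment needed is finite by $\|Y_e^{-1}\|\le\|Y_e\|^{\kappa-1}/|\det Y_e|$, Cauchy–Schwarz, and Lemma 1(a) for $(\det Y_e)^2$. It is uniformly bounded because there are finitely many possible $Y_e$, up to renaming variables.

For the second factor, apply (2) to the block $(g_e,\gamma_e)$, and use Lemma 1(a) for the quartic polynomial $z$.

For the third factor, condition on everything except $s_e$. Since $\det K_s=(1+\mathrm e^{-s_e}z)/\det G$, the tilted density of $s_e$ is proportional to
$$\mathrm e^{-\alpha s_e}(1+z\mathrm e^{-s_e})^{-\beta},\qquad \alpha=\beta/2-q\in[\beta/4,\beta/2].$$
If $z\le1$, the factor is at most one. Otherwise, substitute $y=s_e-\log z$. The required moment is at most
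$$\frac{\int_{\mathbb R}\mathrm e^{-(\alpha+\beta/4)y}(1+\mathrm e^{-y})^{-\beta}\,dy}{\int_0^\infty2^{-\beta}\mathrm e^{-\alpha y}\,dy}\le\frac{6/\beta}{2^{1-\beta}/\beta}\le6.\qquad∎$$

For $t\ge0$, put
$$n_t=\#\{e:s_e\ge t\},\qquad b_t=\sum_{e:\,s_e<t}(\mathrm e^{-t}\nu_e)^p.$$

**Lemma 4.** For $t\ge0$ and $L\ge1$,
$$\mathbb E\sum_{e:\,s_e\ge t+L}\tau_e\le\frac CL\,\mathbb E(n_t+b_t).$$

*Proof.* We show that $a\sim\mathcal N(0,K_s^{-1})$ is close to a subspace of small dimension. We may assume $n_t>0$.

*Step 1: a coarse system determined by $s$.* Root the tree, and delete all edges in groups with $s_e\ge t$. Say $n\le kn_t$ edges are deleted, leaving $n+1$ *pieces*. Let $\mathcal P$ be the space of vectors that are constant on each piece and zero on the root piece. Identify it with $\mathbb R^{\kappa n}$ by recording one value per piece.

The base rows are almost surely injective on $\mathcal P$. Choose $\kappa n$ of them, by a rule depending only on the deleted edges, whose restriction $S$ to $\mathcal P$ has $\det S\not\equiv0$. Let $\Phi$ be the matrix of these rows before restriction, and put
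$$\Gamma=\sum_{\alpha\text{ chosen}}\Big(\sum_i\|c_{\alpha i}\|\Big)^2\ge\|S\|_F^2.$$
Applying (2) row by row gives $\mathbb E[\Gamma\mid s]\le Cn$.

The integer polynomial $(\det S)^2$ has at most $Cn$ variables and degree at most $k'$ in each. By Lemma 1(b) and (c), the Gaussian mean of $|\det S|^{-8\beta}$ is at most $C^n$. Then (2) and Jensen's inequality give
$$\mathbb E[-\log|\det S|\mid s]\le Cn.$$
Let $\Pi$ project onto the right singular vectors of $S$ with singular values below $\mathrm e^{-L/8}$. The function $y^2-\log y$ is positive, and it exceeds $L/8$ when $y<\mathrm e^{-L/8}$. Summing it over the singular values gives
$$\mathbb E[\operatorname{rank}\Pi\mid s]\le Cn/L.\tag{3}$$

*Step 2: variation inside the pieces.* Give each remaining edge in group $e$ the length $(\mathrm e^{-t}\nu_e)^p$. The total length is at most $kb_t$. Work upward from the leaves. Cut an edge if its length, plus that of some downward path of uncut edges starting at its lower end, is at least $\mathrm e^{pL/8}$. The paths witnessing different cuts are edge-disjoint. Hence the number of new cuts satisfies
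$$n'\le kb_t\,\mathrm e^{-pL/8}.\tag{4}$$

Every downward path that remains has length below $\mathrm e^{pL/8}$. Let $\zeta_i$ be $a_i$ minus the value of $a$ at the top of the new component of $i$. Use Minkowski's inequality along that path, together with $2p\le1$:
$$\langle\|\zeta_i\|^2\rangle\le\Big(\sum\nu_e^{1/2}\Big)^2\le\Big(\sum\nu_e^p\Big)^{1/p}\le\mathrm e^{t+L/8}.$$
The vector $a-\zeta$ is constant on the new components. Up to a constant vector, we can therefore write
$$a=\bar a+a'+\zeta.$$
Here $\bar a\in\mathcal P$, and $a'$ is constant on the new components and zero on the top component of each piece. So $a'$ lies in a space of dimension $\kappa n'$.

*Step 3: solving the coarse system.* We have $S\bar a=\Phi a-\Phi\zeta-\Phi a'$. Put $S^+=(I-\Pi)S^{-1}$, which has norm at most $\mathrm e^{L/8}$. Then
$$\bar a=\Pi\bar a-S^+\Phi a'+w,\qquad w=S^+(\Phi a-\Phi\zeta).$$
Since $K_s\succeq\Phi^{\mathsf T}\Phi$, we have $\langle\|\Phi a\|^2\rangle\le\kappa n$. Also $\langle\|\Phi\zeta\|^2\rangle\le\Gamma\mathrm e^{t+L/8}$. Therefore
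$$\langle\|w\|^2\rangle\le2(\kappa n+\Gamma)\,\mathrm e^{t+3L/8}.$$
The number of pieces on which $w$ has mean square above $\mathrm e^{t+L/2}$ is thus
$$n''\le2(\kappa n+\Gamma)\,\mathrm e^{-L/8}.\tag{5}$$

Let $v$ be the sum of $\Pi\bar a$, of $a'-S^+\Phi a'$, and of the part of $w$ on these $n''$ pieces. Up to a constant vector, $a=v+w'$, where $v$ lies in a subspace $\mathcal V$ determined by the data and $s$, and
$$\dim\mathcal V\le\operatorname{rank}\Pi+\kappa n'+\kappa n'',\qquad \langle\|w_i'\|^2\rangle\le4\mathrm e^{t+L/2}\quad\text{for all }i.$$

*Step 4: leverage.* Let $T$ have rows $\mathrm e^{-s_e/2}m_e^{\mathsf T}$, for the groups with $s_e\ge t+L$. It annihilates constants. The covariance of $Ta$ is at most the identity, and its trace is the sum of the corresponding $\tau_e$. Splitting this trace between $T\mathcal V$ and its orthogonal complement gives
$$\sum_{s_e\ge t+L}\tau_e\le\dim\mathcal V+\langle\|Tw'\|^2\rangle\le\dim\mathcal V+C\mathrm e^{-L/2}\sum_{s_e\ge t+L}\|g_e\|^2\|Y_e\|^2\|\gamma_e\|^2.$$
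By (2), the last sum has conditional mean at most $Cn_t$ given $s$. Now apply (3)–(5). ∎

*Proof of Proposition 1.* The logarithmic derivative of (1) in $s_e$ is $\beta(\tau_e-\frac12)$. Integrate by parts against $\mathrm e^{qs_e}-1$. Both boundary terms vanish, so
$$q\,\mathbb E\,\mathrm e^{qs_e}+\beta\,\mathbb E\big[(\mathrm e^{qs_e}-1)(\tau_e-\tfrac12)\big]=0.$$
Since $q\le\beta/4$, summing over $e$ gives
$$W\le2N+4\sum_e\mathbb E[\mathrm e^{qs_e}\tau_e].\tag{6}$$

Next, multiply Lemma 4 by $q\mathrm e^{qt}$ and integrate over $t\ge0$. Because $q\le p/2$,
$$\int_0^\infty q\mathrm e^{qt}n_t\,dt\le\sum_e\mathrm e^{qs_e},\qquad \int_0^\infty q\mathrm e^{qt}b_t\,dt\le\sum_e\mathrm e^{qs_e}(\mathrm e^{-s_e}\nu_e)^p.$$
Together with Lemma 3, this yields
$$\sum_e\mathbb E\big[\tau_e(\mathrm e^{q(s_e-L)}-1)_+\big]\le C_1W/L,$$
where $C_1\ge1$ depends only on $k$. Take $L=24C_1$ and $q=\min(p/2,1/L)$. Then $\mathrm e^{qL}\le3$, so
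$$\sum_e\mathbb E[\mathrm e^{qs_e}\tau_e]\le3N+W/8.$$
Since $W$ is finite, (6) gives $W\le28N$.

We have $\nu_e^q\le\mathrm e^{qs_e}\big(1+(\mathrm e^{-s_e}\nu_e)^p\big)$, so Lemma 3 gives $\sum_e\mathbb E\nu_e^q\le CN$. As $K_s\preceq\lambda I+M^{\mathsf T}M$,
$$\sup_{a\ne0}\frac{\|\nabla_ea\|_F^2}{\lambda\|a\|^2+\|Ma\|^2}\le\nu_e.$$
No constant depends on $\lambda$. Let $\lambda\downarrow0$ and use monotone convergence on the left side. ∎

### D. Proofs of the main results

Below, $\Lambda$ denotes quantities of the form $(d/\eta)^{C(r,D)}$. We use the following fact: with probability at least $1-\eta/2$, any prescribed $O(d)$ Gaussian entries, and the inverses of any prescribed $O(d)$ Gaussian $r\times r$ matrices, are bounded by $\Lambda$. It follows from Carbery–Wright and a union bound.

*Proof of Theorem 1.* By **C3**, there is a tree on $[N]$ each of whose edges lies in some $I_j$ with $j\notin H$. In particular, $N\le Dd$. Label each edge with one such $j$, and group the edges by label.

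For the group labelled $j$, take $g_e=u_j$, $Y_e=I$, and an auxiliary Gaussian $\gamma_e$. Take the equations in **C2** as base rows. This is a checked system with $k=k(r,D)$. By Proposition 1 and Markov's inequality, every $\rho_e\le\Lambda$ with probability at least $1-\eta/2$.

Given $x\in\mathbb R^d$, let $a_i$ be the least-squares coefficients of $x_{\omega_i}$ in the rows of $U$ indexed by $\omega_i$. Then
$$\sum_i\sum_{j\in\omega_i}(x_j-u_j^{\mathsf T}a_i)^2=\|A^{\mathsf T}x\|^2.$$
Hence $|u_j^{\mathsf T}(a_i-a_{i'})|\le2\|A^{\mathsf T}x\|$ for $i,i'\in I_j$, and so $\|Ma\|\le\Lambda\|A^{\mathsf T}x\|$. Summing along the tree bounds each $\|a_i-a_1\|$ by $\Lambda\|A^{\mathsf T}x\|$. By **C1**, $\|x-Ua_1\|\le\Lambda\|A^{\mathsf T}x\|$. Thus $\sigma\ge1/\Lambda$.

By **C5**, the projectors onto $\operatorname{span}V_i$ and $\operatorname{span}U_i$ differ by at most $\|Z_iV_i^\dagger\|\le\epsilon/\delta$. So for unit $x$, the norms $\|A^{\mathsf T}x\|$ and $\|B^{\mathsf T}x\|$ differ by at most $\theta=\sqrt N\epsilon/\delta$. In particular, $B^{\mathsf T}$ has norm at most $\theta$ on $\mathbb U$. By the min-max principle, the same holds on $\hat{\mathbb U}$.

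Every unit $x\in\hat{\mathbb U}$ therefore has $\operatorname{dist}(x,\mathbb U)\le2\theta/\sigma$. Summing squares over an orthonormal basis gives $d_{\mathbb G}(\mathbb U,\hat{\mathbb U})\le2\sqrt r\,\theta/\sigma$. ∎

*Proof of Corollary 1.* We use the following theorem of Frank, Király and Kriesell [16]. Suppose that every partition of the vertices of a hypergraph into $m$ parts is crossed by at least $\ell(m-1)$ hyperedges. Then there are $\ell$ disjoint sets of hyperedges, each of which becomes a spanning tree when its hyperedges are shrunk to suitable pairs.

In case (a), apply this with $\ell=r+1$, with projections as vertices and coordinates as hyperedges. Let the $I_j$ be the resulting pairs, and empty for unused coordinates. Put the coordinates of $r$ of the trees in $H$. Then **C2** and **C3** hold with $D=2$.

In case (b), consider a partition into $m$ groups, and let $p_j$ count the groups containing $j$. Assign a vector in $\mathbb R^R$ to each group. Agreement on shared coordinates imposes $\sum_j(p_j-1)$ equations on these $Rm$ unknowns. By identifiability, only constant assignments solve them. Hence $\sum_j(p_j-1)\ge R(m-1)$. Since $p_j\le D$, the condition in (a) follows. ∎

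*Proof of Theorem 2.* Use the path on $N=d-r+1$ nodes, with unknowns $a_i\in\mathbb R^{r\times r}$. Put $R_i=\{i,\dots,i+r-1\}$ and $\iota(j)=\min(j,N)$. Let $v_l$ be the $l$th row of $V$. The base rows are:

- the entries of $u_j^{\mathsf T}(a_i-a_{\iota(j)})$, for $j\in R_i$;
- the determinants $\det\big[U_\omega\ \big|\ (u_j^{\mathsf T}a_{\iota(j)}v_l)_{j\in\omega}\big]$, for $l\le n$ and every set $\omega$ of $r+1$ rows observed in column $l$.

They vanish on constants. Conversely, suppose that they vanish on $a$, and let $P$ have rows $u_j^{\mathsf T}a_{\iota(j)}$. The determinants allow us to choose $Q$ so that $PV^{\mathsf T}+UQ^{\mathsf T}$ vanishes on $\Omega_0$. By finite completability, its first $n$ columns vanish. Since $n\ge r$, the columns of $P$ lie in the span of $U$. The first family of rows then forces $a$ to be constant.

For the edge $\{e,e+1\}$, let $Y_e$ be left multiplication by $U_{R_{e+1}}$. Let $g_e$ be the $r\times r$ matrix whose last row is $v_{n+e}$ and whose other rows are auxiliary Gaussians. Let $\gamma_e$ be auxiliary too. Viewing $r\times r$ matrices as vectors, we obtain a checked system with $k=k(r,D)$. As before, with probability at least $1-\eta/2$, every $\rho_e\le\Lambda$. Note also that $n\le Dd$.

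Given a tangent matrix $Z=PV^{\mathsf T}+UQ^{\mathsf T}$, take $a_i=U_{R_i}^{-1}P_{R_i}$. The first family of base rows vanishes, and the second takes the values $\det[U_\omega\mid Z_{\omega,l}]$. With $l=n+e$, the check row takes the value
$$\gamma_e\big(Z_{e+r,l}-u_{e+r}^{\mathsf T}U_{R_e}^{-1}Z_{R_e,l}\big).$$
Thus $\|Ma\|\le\Lambda\|Z_\Omega\|_F$, and consequently $\|P-Ua_1\|_F\le\Lambda\|Z_\Omega\|_F$. Each column of $Z$ is therefore within $\Lambda\|Z_\Omega\|_F$ of the span of $U$. Inverting $r$ observed rows in each column gives
$$\|Z\|_F\le\Lambda\|Z_\Omega\|_F.\tag{7}$$

Finally, let $\sigma_r\ge1/\Lambda$ be the $r$th singular value of $X$. Write $E=X'-X$ in block form, using the singular vectors of $X$. If $\|E\|_F\le\sigma_r/2$, the rank condition gives $E_{22}=E_{21}(X_{11}+E_{11})^{-1}E_{12}$. So $E$ is within $2\|E\|_F^2/\sigma_r$ of a tangent matrix. By (7),
$$\|E\|_F\le\Lambda\|E_\Omega\|_F+4\Lambda\|E\|_F^2/\sigma_r.$$
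When $\|E\|_F\le\sigma_r/(8\Lambda)$, the last term can be absorbed on the left. ∎

## IV. Subspace Orientation and Sampling

Theorem 1 makes an assumption about the sampling, **C3**, and one about the orientation of the subspace, **C4**. Neither can simply be removed.

**Theorem 3.** Let $r=2$. In both statements, each coordinate lies in at most two projections.

(a) For each $\eta>0$ there is $c>0$ with the following property. For all large odd $d$, some identifiable sampling has $\sigma\le\mathrm e^{-c\sqrt d}$ with probability at least $1-\eta$ under **C4**.

(b) There is $c>0$ such that, for infinitely many $d$, there are a sampling satisfying **C1**–**C3** and a matrix $U_0$ with unit rows with the following property. If $U=U_0+G/d$ with $G$ standard Gaussian, then $\sigma\le d^{-c\log d}$ with probability tending to one.

*Proof.* We use $\sigma\le\|A^{\mathsf T}x\|/\operatorname{dist}(x,\mathbb U)$.

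(a) Name the coordinates $b_1,\dots,b_{n+1},c_1,\dots,c_n$. Take
$$\omega_0=\{b_1,c_1,\dots,c_n\},\qquad \omega_l=\{b_l,c_l,b_{l+1}\}\quad(1\le l\le n).$$
Each $\omega_l$ determines one new coordinate from two earlier ones, so the sampling is identifiable. Set $x=0$ on $\omega_0$, set $x_{b_2}=\|u_{b_2}\|$, and set
$$x_{b_{l+1}}=x_{b_l}\,\frac{\det(u_{c_l},u_{b_{l+1}})}{\det(u_{c_l},u_{b_l})}\qquad(l\ge2).$$
Only the constraint on $\omega_1$ is violated, so $\|A^{\mathsf T}x\|\le\|u_{b_2}\|$.

The successive angles between $u_{b_2},u_{c_2},u_{b_3},\dots$ are independent and uniform. Hence $\log(|x_{b_l}|/\|u_{b_l}\|)$ is a symmetric random walk whose steps have finite positive variance. By Donsker's theorem, for small $c$ its maximum exceeds $2c\sqrt d$ with probability at least $1-\eta/2$.

Since $x_{c_1}=x_{c_2}=0$, every coordinate $j$ satisfies
$$|x_j|\le\big(1+\|u_j\|\,\|U_{\{c_1,c_2\}}^{-1}\|\big)\operatorname{dist}(x,\mathbb U).$$
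With probability tending to one, this inverse has norm at most $d$, and all row norms lie in $[1/d,d]$. The claim follows.

(b) Take a ternary tree of depth $h$, and merge its leaves into one vertex $*$. The coordinates are the edges, and $\omega_v$ consists of the edges at $v$. Thus $d\asymp3^h$. Give the three downward edges at each vertex different colors. Each color connects the projections, so **C1**–**C3** hold with $H$ consisting of two colors.

Let $f_0,f_1,f_2,\dots$ alternate between the two standard basis vectors. Give each edge leaving depth $l$ the row $f_l$ in $U_0$. With probability tending to one, every row is perturbed by at most $t=d^{-1/2}$.

At a vertex $v$ of depth $l<h$, put $a_v=c_vf_{l+1}$, with $c_v=1$ at the root. If $v$ is joined to its parent $w$ by the edge $j$, choose $c_v$ so that $u_j^{\mathsf T}a_v=u_j^{\mathsf T}a_w$. Then $|c_v|\le2t|c_w|$. Set $x_j=u_j^{\mathsf T}a_w$, where $w$ is the upper end of $j$. Only the constraint at $*$ is violated, and
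$$\|A^{\mathsf T}x\|\le\|x_{\omega_*}\|\le\sqrt d\,(2t)^h.$$

With probability tending to one, the restrictions of $U$ to $\omega_{\rm root}$ and to $\omega_*$ have smallest singular value at least $d^{-2}$. For any $a\in\mathbb R^2$, it follows that
$$1\le\|a-a_{\rm root}\|+\|a\|\le d^2\big(2\|x-Ua\|+\|x_{\omega_*}\|\big).$$
So $\operatorname{dist}(x,\mathbb U)\ge d^{-2}/3$ for large $d$, which proves the claim. ∎

In (a), replacing $\omega_0$ by its consecutive triples gives a minimal sampling in which each coordinate occurs at most four times. The same vector $x$ still works. Hence the sampling conditions of [1] cannot give a polynomial bound. Part (b) shows that inverse polynomial randomness in $U$ is not enough either.

## V. Conclusions

Validation turns identifiability into polynomial stability, both for random subspaces observed through canonical projections and for random low-rank matrices observed on a deterministic mask. The exponents depend on $r$ and $D$ and have not been optimized. The completion bound is local, and it does not supply an algorithm for finding the completion.

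The proof needs each Gaussian variable to enter boundedly many equations. It also needs the validating coordinates to be distinct from the aligning ones. We have not determined whether identifiability in dimension $r+1$ alone gives a polynomial bound when coordinates may lie in three or more projections.

## References

[1] K. Srivastava and D. Pimentel-Alarcón, "A perturbation bound on the subspace estimator from canonical projections," ISIT, 2022. arXiv:2206.14278.

[2] D. Pimentel-Alarcón, N. Boston, and R. Nowak, "Deterministic conditions for subspace identifiability from incomplete sampling," ISIT, 2015.

[3] D. Pimentel-Alarcón, N. Boston, and R. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," *IEEE J. Sel. Topics Signal Process.*, 2016.

[4] W. Whiteley, "A matroid on hypergraphs, with applications in scene analysis and geometry," *Discrete Comput. Geom.*, 1989.

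[5] S. Gortler, C. Gotsman, L. Liu, and D. Thurston, "On affine rigidity," arXiv:1011.5553.

[6] C.-K. Li, R.-C. Li, and Q. Ye, "Eigenvalues of an alignment matrix in nonlinear manifold learning," *Commun. Math. Sci.*, 2007.

[7] S. S. Sofi, C. Vermeylen, and L. De Lathauwer, "Tomography by design: An algebraic approach to low-rank quantum states," arXiv:2602.15202.

[8] S. Bhojanapalli and P. Jain, "Universal matrix completion," ICML, 2014.

[9] H. Lee, R. Mazumder, Q. Song, and J. Honorio, "Matrix completion from general deterministic sampling patterns," arXiv:2306.02283.

[10] A. Cosse, "Infinite families of graphs and stable completion of arbitrary matrices, Part I," arXiv:2512.24468.

[11] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," STOC, 2015.

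[13] D. Brydges and T. Spencer, "Fluctuation estimates for sub-quadratic gradient field actions," *J. Math. Phys.*, 2012.

[14] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, 1993.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, 2001.

[16] A. Frank, T. Király, and M. Kriesell, "On decomposing a hypergraph into $k$ connected sub-hypergraphs," *Discrete Appl. Math.*, 2003.
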